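# Global Minimizers of a Batch-Focused Sharpness-Aware Objective Are Nearly Bayes-Optimal for Latent-Class Recommendation at Large Degree

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sharpness-aware minimization (SAM) improves recommenders trained on sparse data, especially when its perturbation is specific to the batch. We ask how close such training can come to the best possible predictor. We study a known latent-class model with content-based priors, $n$ users and items, and $dn$ binary interactions on average, each carrying signal of order $d^{-1/2}$. Here $d\le n$ is large and may be a constant. Our objective perturbs softmax embeddings separately for each interaction and charges the Kullback–Leibler (KL) cost of the perturbation. We prove that its minimum is a valid description length of the data, up to $O(nd^{-1/6}\log d)$. After a vanishing penalty on the scores is added, every global minimizer has the Bayes risk up to $O(d^{-1/12}\sqrt{\log d})$, on average over the signal strength. The number of classes is any fixed integer, the affinity matrix is arbitrary, and no large signal-to-noise ratio is needed. Asymptotic optimality survives mini-batches of size $o(n)$, $o(n\sqrt d)$ adversarially replaced interactions, and small shifts of the content priors. The results concern the objective. We do not prove that an efficient algorithm minimizes it.**

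***Index Terms*—Sharpness-aware minimization, recommendation, Bayes optimality, robustness, description length.**

## I. Introduction

A recommender learns one embedding for each user and item, and each embedding is seen in only a few interactions. Text and images help, but the model can still fit noise. Xu et al. [1] address this problem with SAM [2]. They observe that a perturbation focused on the current batch works better than one guided by the whole dataset. They report gains in accuracy, robustness and stability across seeds, with little tuning.

The theory in [1] concerns convergence to stationary points and says nothing about the quality of the recommendations. It leaves a basic question open. Is batch-focused sharpness merely a useful regularizer, or can it extract all the predictive information in sparse data?

We show that it can, for a version of the objective in KL geometry and in a well-specified latent-class model with a large number $d$ of interactions per node. The proof starts from the old idea that a flat minimum is a short description of the data [3]. We show that the minimum of the objective satisfies an approximate Kraft inequality. Thus it cannot be much smaller than the ideal code length, however the minimizer adapts to noise. The posterior marginals nearly attain that length, and comparing two nearby signal strengths then identifies the predictions of every minimizer.

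We make three contributions in this setting.

1. We prove the Kraft inequality, and show that it is tight under the model and fails in general for any smaller perturbation radius.
2. We prove that global minimizers, with a vanishing score penalty, are asymptotically Bayes-optimal at signal strengths where the Bayes risk does not jump.
3. We extend the guarantee to mini-batches, corrupted interactions and shifted content.

## II. Preliminary

### A. Recommendation Task

There are $n_1$ users and $n_2$ items, together called *nodes*, and $n=n_1+n_2$. Node $v$ has a hidden class $\sigma_v\in\{1,\dots,k\}$. Given the multimodal content, the classes are independent with laws $\pi_v$, which we call *content priors*. For an affinity matrix $M\in[-1,1]^{k\times k}$, the true preference of user $u$ for item $i$ is $X^*(u,i)=M_{\sigma_u\sigma_i}$.

Given $\sigma$, the dataset $S$ consists of $N\sim\mathrm{Poisson}(dn)$ independent samples $e=(u,i,y)$. The pair $(u,i)$ is uniform, and $y\in\{\pm1\}$ satisfies

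$$\Pr(y\mid\sigma,u,i)=\tfrac12\big(1+y\,sX^*(u,i)\big),\qquad s=a/\sqrt d .$$

The parameter $a$ is the signal strength. With this scaling, the information per node stays of constant order [4].

Write $\mathbb P_a$ for the law of $S$ and $\mathbb E_a$ for expectation in this model. Under $\mathbb P_0$ the labels are fair coins. The evidence and its normalized logarithmic mean are

$$Z_a(S)=\frac{d\mathbb P_a}{d\mathbb P_0}(S)=\mathbb E_{\sigma\sim\pi}\prod_{e\in S}\big(1+ysX^*(e)\big),\qquad f(a)=\frac1n\mathrm{KL}(\mathbb P_a\|\mathbb P_0).$$

### B. Loss Function

Each node has an embedding $\mu_v$ in the probability simplex of $\mathbb R^k$, for example the softmax of trainable logits. The score, loss and regularizer are

$$X_\mu(u,i)=\mu_u^\top M\mu_i,\qquad \ell_e(\mu)=-\log\big(1+ysX_\mu(e)\big),\qquad \mathcal K(\mu)=\sum_v\mathrm{KL}(\mu_v\|\pi_v).$$

The loss is the cross-entropy minus $\log 2$.

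### C. Generalization Capability

A bar denotes the average over all user–item pairs, and $\|X\|^2=\overline{X^2}$. The risk of $\mu$ is $\|X_\mu-X^*\|^2$. Among all functions of the data and content, the expected risk is minimized by $X^{\mathrm B}=\mathbb E[X^*\mid S]$. Put

$$\mathrm{mmse}(a)=\mathbb E_a\|X^{\mathrm B}-X^*\|^2,\qquad q(a)=\mathbb E_a\|X^{\mathrm B}\|^2=\mathbb E\|X^*\|^2-\mathrm{mmse}(a).$$

Random label flips turn $\mathbb P_a$ into $\mathbb P_{a'}$ for $0\le a'\le a$. Hence $q$ is nondecreasing.

### D. Robustness

Content noise and content updates are the two risks considered in [1]. We model both by giving the learner priors $\pi'_v$ in place of $\pi_v$. We also allow an adversary who knows $\sigma$ to replace samples.

## III. Existing Guarantees

### A. Flat Local Minima Methods

The original analysis of SAM bounds the test loss by the perturbed training loss plus a complexity term [2]. Later work identifies the sharpness that SAM reduces [5], [6]. Minimizers of the Hessian trace recover low-rank matrices in several models, and approximately in matrix completion [7].

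These results have two limitations for our question. *L1:* They do not compare the risk with that of the best estimator. *L2:* They do not determine the risk when the information per embedding is bounded, so that the optimal error stays positive.

### B. Corrected Variational Objectives

Naive variational inference can report structure where none is detectable [8]. The Thouless–Anderson–Palmer (TAP) free energy corrects this defect. For $\mathbb Z_2$ synchronization with Gaussian noise, its minimizer is Bayes-optimal at sufficiently large signal-to-noise ratio [9]. Throughout the detectable regime, it has a Bayes-optimal *local* minimizer [10].

These are the closest results that we know. Their global guarantees need a strong signal, and they treat one symmetric rank-one model. Our objective reduces to a TAP functional as $d$ grows, and we must control its global minimum without either restriction.

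## IV. The Objective and Its Analysis

### A. Per-Interaction Objective

We let an adversary perturb the two embeddings involved in each sample:

$$\ell^{\mathrm{SAM}}_e(\mu)=\max_{\nu_u,\nu_i}\Big[\ell_e(\nu)-\mathrm{KL}(\mu_u\|\nu_u)-\mathrm{KL}(\mu_i\|\nu_i)\Big],\tag{1}$$

$$F(\mu;S)=\mathcal K(\mu)+\sum_{e\in S}\ell^{\mathrm{SAM}}_e(\mu).\tag{2}$$

This is SAM in penalized form. To second order, the cost of a logit perturbation is half its squared Fisher norm, so (1) is related to Fisher SAM [11]. The cost has coefficient one and is not tuned. By convex duality, (2) is also the Bethe free energy [12], in a min–max form known from expectation propagation [13]. The proofs do not use this identity.

For prediction we add a small score penalty:

$$F^h(\mu;S)=F(\mu;S)+\frac{ahn}{2}\|X_\mu\|^2 .\tag{3}$$

### B. Mini-Batch Variant

Split the samples into consecutive batches $B$ of size at most $b$, and use one perturbation per batch:

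$$F_b(\mu;S)=\mathcal K(\mu)+\sum_B\max_\nu\Big[\sum_{e\in B}\ell_e(\nu)-\sum_v\mathrm{KL}(\mu_v\|\nu_v)\Big].\tag{4}$$

This keeps the principle of [1] that the perturbation should be specific to the batch. We do not analyze their particular update, which uses a Euclidean radius and subtracts a moving average of gradients.

### C. Analysis

Fix $k$ and a constant $A\ge2$.

*Assumption 1 (Sizes and content):* $n_1,n_2\ge n/A$, and $\pi_v(c)\ge1/A$ for all $v,c$.

*Assumption 2 (Degree and signal):* $d_0\le d\le n$ and $0\le a\le2A$, where $d_0=d_0(k,A)$ is sufficiently large.

*Assumption 3 (Known model):* The objective uses the true $M$, $a$ and $\pi$, unless stated otherwise.

All $O(\cdot)$ constants depend only on $k$ and $A$. Put

$$\varepsilon=d^{-1/6}\log d .$$

**Theorem 1 (Description length).** Under Assumptions 1–3,

$$\log\mathbb E_0\exp\big(-\min_\mu F(\mu;S)\big)\le O(n\varepsilon).\tag{5}$$

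Consequently, for every law $\mathbb P$ of the dataset, with $F$ unchanged,

$$\mathbb E_{\mathbb P}\min_\mu F(\mu;S)\ge-\mathrm{KL}(\mathbb P\|\mathbb P_0)-O(n\varepsilon).\tag{6}$$

**Theorem 2 (Tightness).** Under Assumptions 1–3,

$$\mathbb E_a\big|\min_\mu F(\mu;S)+\log Z_a(S)\big|=O(n\varepsilon).$$

**Theorem 3 (Bayes optimality).** Let Assumptions 1–3 hold, with $a\in[1/A,A]$ and $0<h\le1/A$. Let $\hat\mu$ be any random embedding such that

$$\mathbb E_a\big[F^h(\hat\mu;S)-\min_\mu F^h(\mu;S)\big]\le\gamma n .$$

Then its excess risk $\mathcal E(a)=\mathbb E_a\|X_{\hat\mu}-X^*\|^2-\mathrm{mmse}(a)$ satisfies

$$\mathcal E(a)\le2\big[\mathrm{mmse}(a-h)-\mathrm{mmse}(a+h)\big]+O\Big(h+\frac{\varepsilon+\gamma}{h}\Big).\tag{7}$$

In particular, for exact minimizers and $h=\sqrt\varepsilon$,

$$\int_{1/A}^{A}\mathcal E(a)\,da=O\big(d^{-1/12}\sqrt{\log d}\big).\tag{8}$$

The proofs are in the Appendix. We make three observations.

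- The bounds are uniform in $n\ge d$. A number of interactions linear in $n$ therefore gives any prescribed accuracy in (8).
- The comparison is with all estimators, efficient or not. It requires neither a spectral threshold condition nor uniqueness of a belief propagation fixed point.
- The bracket in (7) is large only near a sharp drop of the Bayes risk. Since $\mathrm{mmse}$ is monotone with values in $[0,1]$, the bracket integrates to at most $2h$. This gives (8).

## V. Consequences

### A. Do Mini-Batches and Corruptions Destroy Optimality?

**Corollary 1.** In the setting of Theorem 3, suppose that an adversary replaces at most $r$ samples in place. Suppose also that the learner uses priors $\pi'$ with $\sum_v\|\log\pi'_v-\log\pi_v\|_\infty\le\zeta n$. Every global minimizer of the resulting objective (4), plus the penalty in (3), satisfies (7) with

$$\gamma=O\Big(\frac bn+\frac r{n\sqrt d}+\zeta\Big).$$

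*Proof.* It suffices to bound the expected supremum over $\mu$ of the difference from $F$. Changing the priors contributes at most $\zeta n$. Each replacement contributes $O(d^{-1/2})$, because $\ell_e(\nu)=O(d^{-1/2})$ for all $\nu$.

Now consider a clean batch. A sample that shares no node with the rest of the batch decouples and contributes exactly (1). Let $\delta_v$ count the remaining samples that contain $v$. Each loss is $O(s)$-Lipschitz in the $\ell_1$ norm. By Pinsker's inequality, the net gain from perturbing these samples lies between $0$ and $O(s^2)\sum_v\delta_v^2$, in both (2) and (4).

The sum $\sum_v\delta_v^2$ is at most a constant times the number of pairs of samples in the batch that share a node. Over all batches, the expected number of such pairs is $O(db)$. The total contribution is therefore $O(b)$. ∎

The order $n\sqrt d$ cannot be improved in general. The coupling in Appendix D turns $\mathbb P_a$ into pure noise with $O(n\sqrt d)$ expected label changes.

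### B. Does the Random Seed Matter?

Suppose that $\hat\mu$ depends only on the data and an independent seed. Then $\mathcal E(a)=\mathbb E_a\|X_{\hat\mu}-X^{\mathrm B}\|^2$. If two runs both satisfy the hypothesis of Theorem 3, the expected squared distance between their scores is at most four times the right side of (7).

### C. Is the Perturbation Needed?

Divide the KL costs in (1) by a radius $\rho\in[0,1)$, where $\rho=0$ means no perturbation. Call the resulting objective $F_{(\rho)}$. Define

$$V_\mu(u,i)=\mathrm{Var}_{c\sim\mu_u}\big((M\mu_i)_c\big)+\mathrm{Var}_{c\sim\mu_i}\big((M^\top\mu_u)_c\big).$$

**Proposition 1.** Under Assumptions 1–3,

$$\log\mathbb E_0\exp\big(-\min_\mu F_{(\rho)}\big)\ge(1-\rho)\frac{a^2n}{2}\big(\overline{V_\pi}-O(a)\big)-O(n\varepsilon).$$

Suppose that $\overline{V_\pi}$ is bounded away from zero and $a$ is a small positive constant. For large $d$, every fixed radius below one then violates (5) by an amount linear in $n$.

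## VI. Related Work

### A. Sharpness-Aware Minimization

The benefit of perturbing small batches was observed in [2] and studied in [5], [6]. Friendly SAM isolates the batch-specific part of the gradient [14]. SAM has been applied to graph collaborative filtering [15] and to long-tailed recommendation [16], with upper bounds on the generalization error. Möllenhoff and Khan [17] derive SAM as a convex relaxation of a variational Bayes objective. Their result relates two objectives, whereas ours concerns the risk of the minimizers.

### B. Inference on Sparse Graphs and Proof Techniques

The Bethe Hessian achieves weak recovery down to the Kesten–Stigum threshold at bounded degree [18]. That guarantee is positive correlation rather than optimal risk.

Our proof of Theorem 1 uses interpolation in the style of Guerra [19] and Franz and Leone [20]. Comparing exponential moments of Gaussian suprema follows Mourtada's work on universal coding [21]. A bipartite model of higher rank also needs its overlap matrices to be nearly symmetric. Panchenko [22] proved such symmetry for vector spin glasses. In our setting, Lemma 4 obtains it directly from rotation invariance.

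Theorem 2 uses pinning [23] and an entropic form of the many-replica argument of Subag and of Chen, Panchenko and Subag [24]. Lemma 3 is a version of the I-MMSE relation [25].

## VII. Conclusion

In a known latent-class model of large degree, a batch-focused sharpness-aware objective in KL geometry nearly equals the ideal code length at its minimum. With a vanishing score penalty, its global minimizers nearly attain the Bayes risk, on average over the signal strength. We have not proved exact optimality at a fixed degree, removed the score penalty, or treated an unknown affinity matrix. Determining when gradient methods reach a near-minimizer also remains open.

## Appendix A: Basic Estimates

We repeatedly use the entropy inequality $\mathbb E_{P}G\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^G$. Define

$$J_\mu=X_\mu^2+V_\mu,\qquad g_e(\mu)=ysX_\mu(e)-\tfrac{s^2}{2}J_\mu(e).$$

**Lemma 1.** Uniformly in $\mu$ and $e$, we have $\ell_e^{\mathrm{SAM}}(\mu)=-g_e(\mu)+O(d^{-3/2})$. With radius $\rho\in[0,1]$, the same holds with $V_\mu$ replaced by $\rho V_\mu$.

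*Proof.* The loss is $O(s)$-Lipschitz. By Pinsker's inequality, a maximizer in (1) is within $O(s)$ of $\mu$ in $\ell_1$. In that range,

$$\ell_e(\nu)=\ell_e(\mu)-ys\big[(\nu_u-\mu_u)^\top M\mu_i+\mu_u^\top M(\nu_i-\mu_i)\big]+O(s^3).$$

The problem thus splits into two maximizations of $t(p'-p)\cdot w-\mathrm{KL}(p\|p')$ over probability vectors $p'$ with $\|p'-p\|_1=O(s)$. Here $t=-ys$ and $\|w\|_\infty\le1$.

The choice $p'\propto pe^{tw}$ gives the value $\frac{t^2}2\mathrm{Var}_p(w)+O(s^3)$. Conversely, the entropy inequality gives

$$\mathrm{KL}(p\|p')\ge\mathbb E_p\log\big(1-t(w-p'\cdot w)\big)=t(p'-p)\cdot w-\tfrac{t^2}2\mathrm{Var}_p(w)+O(s^3).$$

Finally, $\ell_e(\mu)=-ysX_\mu+s^2X_\mu^2/2+O(s^3)$. For radius $\rho>0$, replace $t$ by $\rho t$ and divide by $\rho$. The case $\rho=0$ is immediate. ∎

**A grid.** Let $D=\lceil d\rceil$, and let $\mathcal G$ be the set of embeddings with entries in $D^{-1}\mathbb Z$. Then $\log|\mathcal G|=O(n\log d)$.

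Round $\mu$ to $\tilde\mu\in\mathcal G$ by taking $\lceil(D-k)\mu_v(c)\rceil/D$ and assigning the remaining mass to the first class. Since $\tilde\mu_v\ge(1-k/D)\mu_v$, both $\|\mu_v-\tilde\mu_v\|_1$ and $\mathrm{KL}(\mu_v\|\tilde\mu_v)$ are $O(1/d)$. Rounding changes $X$ and $J$ by $O(1/d)$, each $g_e$ by $O(d^{-3/2})$, and $\mathcal K$ by $O(n\log d/d)$.

**Lemma 2.** Let $\sqrt d\le L\le d$. Take a Poisson number, with mean $O(Ln)$, of i.i.d. points $\omega_j$. Suppose that $|\psi_\mu|=O(1)$ and $|\psi_\mu-\psi_{\tilde\mu}|=O(1/d)$. Then

$$\mathbb E\sup_\mu\Big|\sum_j\psi_\mu(\omega_j)-\mathbb E\sum_j\psi_\mu(\omega_j)\Big|=O\big(n\sqrt{L\log d}\big).$$

*Proof.* Rounding costs $O(n)$. For $|t|\le1$, each centered sum has log moment generating function $O(Lnt^2)$. The expected maximum over $\mathcal G$ is therefore $O(n\log d/t+Lnt)$ for $0<t\le1$. Take $t=\sqrt{\log d/L}$. ∎

**Pinning.** The following side information is used only in the proofs. Let $t_0=\lceil\sqrt n\rceil$. Choose $j$ uniformly from $\{0,\dots,t_0-1\}$ and choose independent uniform nodes $v_1,\dots,v_j$. Let $\Pi$ record these choices and the classes of these nodes.

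Let $\mathfrak p$ be the law of $\sigma$ given $(S,\Pi)$, and let $\mu^\circ_v$ be its marginals. For a further uniform node $v$, the chain rule gives

$$\sum_{j<t_0}I(\sigma_v;\sigma_{v_{j+1}}\mid S,\sigma_{v_1},\dots,\sigma_{v_j})\le\log k,$$

where we also condition on the identities of the nodes. Put $\Delta(u,i)=\|\mathfrak p_{ui}-\mu_u^\circ\otimes\mu_i^\circ\|_1$, where $\mathfrak p_{ui}$ is the joint marginal. Pinsker's inequality and Assumption 1 yield

$$\mathbb E_a\|\Delta\|^2=O(n^{-1/2}).\tag{9}$$

**Lemma 3.** We have $f'(a)=aq(a)+O(1/d)$, and in particular $f=O(1)$. For $a$ and $h$ as in Theorem 3,

$$\mathbb E_a\|X_{\mu^\circ}\|^2\le q(a+h)+O(\varepsilon/h).$$

*Proof.* We have $nf=\mathbb E_0[Z_a\log Z_a]$ and $\mathbb E_0\partial_aZ_a=0$. Adding a sample multiplies $Z_a$ by $1+ysX^{\mathrm B}(e)$. Differentiating the product that defines $Z_a$ and applying the Mecke formula for Poisson samples gives

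$$f'(a)=\sqrt d\;\mathbb E_a\overline{X^{\mathrm B}\operatorname{artanh}(sX^{\mathrm B})}=aq(a)+O(1/d).$$

Define $f^\circ$ and $q^\circ$ in the same way, conditionally on $\Pi$ and then averaged over $\Pi$. They satisfy the same identity. Moreover, $q^\circ$ is nondecreasing, $q^\circ\ge q$, and

$$0\le f^\circ-f=I(S;\Pi)/n=O(n^{-1/2}).$$

Integrating the two derivative identities over $[a,a+h]$ gives $\int_a^{a+h}(q^\circ-q)=O(\varepsilon)$. By monotonicity, $q^\circ(a)\le q(a+h)+O(\varepsilon/h)$. Finally, $|X_{\mu^\circ}-\mathbb E_{\mathfrak p}X^*|\le\Delta$, so (9) completes the proof. ∎

## Appendix B: Proof of Theorem 1

Inequality (6) follows from (5) by the entropy inequality. We prove (5).

**Step 1: Fixing the self-overlaps.** Write $x_u=\mu_u$ and $w_i=M\mu_i$. For two embeddings $\mu^1,\mu^2$, define

$$R^U=\frac1{n_1}\sum_ux_u^1(x_u^2)^\top,\qquad R^I=\frac1{n_2}\sum_iw_i^1(w_i^2)^\top .$$

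With a colon for the Frobenius product, $\overline{X_{\mu^1}X_{\mu^2}}=R^U:R^I$. Let $Q^U,Q^I$ denote these matrices when $\mu^1=\mu^2$. On $\mathcal G$ they take $e^{O(\log n)}$ values. Partition $\mathcal G$ according to these values.

Put $g_e^+=g_e+c_0d^{-3/2}$, with $c_0$ large enough to absorb the errors from Lemma 1 and from rounding. It suffices to prove, for each part $\mathcal C$,

$$\log\mathbb E_0\max_{\mu\in\mathcal C}\exp\Big(-\mathcal K(\mu)+\sum_eg_e^+(\mu)\Big)\le O(n\varepsilon).\tag{10}$$

On $\mathcal C$, put $c_{11}=Q^U:Q^I$. The definition of $J$ gives $\overline{J_\mu}=\Psi(\mu)-c_{11}$, where

$$\Psi(\mu)=\frac1{n_1}\sum_{u,c}\mu_u(c)Q^I_{cc}+\frac1{n_2}\sum_{i,c}\mu_i(c)(M^\top Q^UM)_{cc}.$$

**Step 2: The interpolation.** Set $\eta=d^{-1/6}$. Take independent Gaussian vectors

$$\xi_u\sim\mathcal N\big(0,\tfrac{a^2n}{n_1}Q^I\big),\qquad \xi_i\sim\mathcal N\big(0,\tfrac{a^2n}{n_2}Q^U\big),\qquad \chi_u\sim\mathcal N(0,I_k).$$

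Let $G(\mu)=\sum_u\xi_u\cdot x_u+\sum_i\xi_i\cdot w_i$. Its covariance is $a^2n(Q^I:R^U+Q^U:R^I)$.

For $t\in[0,1]$, let $S_t$ be an independent Poisson sample of mean size $tdn$, with uniform pairs and fair labels. Define

$$H_t(\mu)=-\mathcal K(\mu)+\sqrt\eta\sum_u\chi_u\cdot x_u+\sum_{e\in S_t}g_e^+(\mu)+\sqrt{1-t}\,G(\mu)-(1-t)\frac{a^2n}2\Psi(\mu),$$

$$\Phi_t=\Big(\sum_{\mu\in\mathcal C}e^{H_t(\mu)/\eta}\Big)^\eta,\qquad \varphi(t)=\log\mathbb E\Phi_t .$$

Brackets $\langle\cdot\rangle$ denote averages over independent $\mu^1,\mu^2,\dots$ with probabilities $p_\mu\propto e^{H_t(\mu)/\eta}$. Write $\tilde{\mathbb E}[\cdot]=\mathbb E[\Phi_t\,\cdot]/\mathbb E\Phi_t$. As a function of the values $H_t(\mu)$, $\Phi_t$ has derivatives

$$\partial_\mu\Phi_t=\Phi_tp_\mu,\qquad \partial_\mu\partial_{\mu'}\Phi_t=\Phi_t\big[\eta^{-1}p_\mu\mathbf 1_{\mu=\mu'}-(\eta^{-1}-1)p_\mu p_{\mu'}\big].\tag{11}$$

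All sums over $\mathcal C$ are finite, and Gaussian and Poisson exponential moments justify the differentiations below.

**Step 3: The endpoints.** The left side of (10) is at most $\varphi(1)$. To see this, retain only the maximizer in (10), which is independent of $\chi$, and integrate over $\chi$.

At $t=0$, we have $\Phi_0\le|\mathcal G|^\eta\exp(\max_\mu H_0)$, and $H_0$ is a sum over nodes. Extend each node's maximization to the whole simplex, and use

$$\max_p\,[p\cdot z-\mathrm{KL}(p\|\pi_v)]=\log\sum_c\pi_v(c)e^{z_c}.$$

The term involving $\Psi$ subtracts exactly half the variance of each coordinate of $\xi_u$ and of $M^\top\xi_i$. Each item therefore contributes a factor of mean $1$, and each user a factor of mean $e^{\eta/2}$. The factors are independent, so

$$\varphi(0)\le\eta\log|\mathcal G|+\eta n/2=O(n\varepsilon).\tag{12}$$

**Step 4: The derivative.** Adding a sample multiplies $\Phi_t$ by $\langle e^{g_e^+/\eta}\rangle^\eta$. A cumulant expansion gives

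$$\langle e^{g_e^+/\eta}\rangle^\eta-1=\langle g_e\rangle+\tfrac12\langle g_e\rangle^2+\tfrac1{2\eta}\big(\langle g_e^2\rangle-\langle g_e\rangle^2\big)+O(d^{-3/2}\eta^{-2}).$$

Average over the pair and its fair label, and multiply by $dn$. Since $d^{-1/2}\eta^{-2}=\eta$, the samples contribute to $\varphi'(t)$ the amount

$$\frac{a^2n}2\,\tilde{\mathbb E}\Big\langle-\Psi+2c_{11}+(\eta^{-1}-1)\big(c_{11}-R^U:R^I\big)\Big\rangle+O(n\eta).$$

By Gaussian integration by parts and (11), the terms in $G$ and $\Psi$ contribute

$$\frac{a^2n}2\,\tilde{\mathbb E}\Big\langle\Psi-2c_{11}-(\eta^{-1}-1)\big(2c_{11}-Q^I:R^U-Q^U:R^I\big)\Big\rangle .$$

Adding the two expressions gives

$$\varphi'(t)=-\frac{a^2n}2(\eta^{-1}-1)\,\tilde{\mathbb E}\big\langle(Q^U-R^U):(Q^I-R^I)\big\rangle+O(n\eta).\tag{13}$$

The symmetric part of $Q^U-R^U$ equals

$$\frac1{2n_1}\sum_u(x_u^1-x_u^2)(x_u^1-x_u^2)^\top\succeq0,$$

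and the same holds for items. The symmetric parts thus contribute a nonpositive amount to (13). The next lemma controls the antisymmetric parts.

**Lemma 4.** For $c\ne c'$, let $\Lambda_{12}=R^U_{c'c}-R^U_{cc'}$. Then $\tilde{\mathbb E}\langle\Lambda_{12}^2\rangle\le4/(\eta^2n_1)$.

*Proof.* Rotate all pairs $(\chi_u(c),\chi_u(c'))$ by a common angle. At angle zero, the first derivative of $H_t$ is $T$ and the second is $-T_0$, where

$$T=\sqrt\eta\sum_u\big[\chi_u(c)x_u(c')-\chi_u(c')x_u(c)\big],\qquad T_0=\sqrt\eta\sum_u\big[\chi_u(c)x_u(c)+\chi_u(c')x_u(c')\big].$$

The rotation leaves $\mathbb E\Phi_t$ unchanged. Differentiating twice and using (11), we obtain

$$\tilde{\mathbb E}\langle T^2\rangle\le\tilde{\mathbb E}\big[\eta^{-1}\langle T^2\rangle-(\eta^{-1}-1)\langle T\rangle^2\big]=\tilde{\mathbb E}\langle T_0\rangle\le n_1.\tag{14}$$

The last step is integration by parts, using (11) and $x_u(c)^2+x_u(c')^2\le1$.

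Write $\Lambda_{1j}$ for the same kernel evaluated at $(\mu^1,\mu^j)$, so that $\Lambda_{11}=0$. A second integration by parts gives

$$\tilde{\mathbb E}\langle T(\mu^1)\Lambda_{12}\rangle=n_1\,\tilde{\mathbb E}\big\langle\Lambda_{12}^2-(2-\eta)\Lambda_{12}\Lambda_{13}\big\rangle.\tag{15}$$

The coefficient $2-\eta$ arises because the partition sum appears to the power $\eta-2$.

Let $\lambda(\mu^1)$ be the average of $\Lambda_{12}$ over $\mu^2$. Antisymmetry gives $\langle\lambda\rangle=0$ and

$$0\le\big\langle(\Lambda_{12}-\lambda(\mu^1)+\lambda(\mu^2))^2\big\rangle=\langle\Lambda_{12}^2\rangle-2\langle\Lambda_{12}\Lambda_{13}\rangle .$$

Hence the right side of (15) is at least $\frac12\eta n_1\tilde{\mathbb E}\langle\Lambda_{12}^2\rangle$. Cauchy–Schwarz and (14) finish the proof. ∎

The entries of $R^I$ are bounded. Lemma 4 and (13) therefore give

$$\varphi'(t)\le O(\eta^{-2}\sqrt n+n\eta)=O(n\eta),$$

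because $n\ge d=\eta^{-6}$. Together with (12), this proves (10) and Theorem 1. ∎

## Appendix C: Proofs of Theorem 2 and Proposition 1

In this appendix $\mathbb E=\mathbb E_a$, including the randomness of the pinning.

**Lemma 5.** $\mathbb EF(\mu^\circ;S)\le-nf(a)+O(n\varepsilon)$.

*Proof.* Put $\Gamma=\mathrm{KL}(\mathfrak p\|\bigotimes_v\mu_v^\circ)$, so that $\mathrm{KL}(\mathfrak p\|\pi)=\mathcal K(\mu^\circ)+\Gamma$. The pinned classes have entropy at most $t_0\log k$. Bayes' rule therefore gives

$$nf(a)+\mathbb E\mathcal K(\mu^\circ)+\mathbb E\Gamma\le\mathbb E\sum_e\log(1+ysX^*(e))+O(\sqrt n).\tag{16}$$

The sampled pairs are independent of $\sigma$. Hence the right side equals

$$\mathbb E\Big[s\sum_eyX^*(e)-\frac{a^2n}2\|X^*\|^2\Big]+O(nd^{-1/2}).$$

Let $z_v$ be the indicator vector of $\sigma_v$, and define

$$W(u,i)=(z_u-\mu_u^\circ)^\top M(z_i-\mu_i^\circ).$$

Then $\mathbb E_{\mathfrak p}X^*=X_{\mu^\circ}+\mathbb E_{\mathfrak p}W$. Under the product of the marginals, the orthogonal decomposition of $X^*$ shows that its second moment is $J_{\mu^\circ}$ plus that of $W$. Thus

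$$\mathbb E_{\mathfrak p}(X^*)^2=J_{\mu^\circ}+\mathbb E_{\mathfrak p}W^2+O(\Delta).$$

Substitute these identities into (16). Use (9), Lemma 1, and Lemma 2 for $J_\mu$ with $L=d$. The result is

$$nf(a)\le-\mathbb EF(\mu^\circ;S)+\Xi+O(n\varepsilon),\qquad \Xi=\mathbb E\Big[s\sum_eyW(e)-\frac{a^2n}2\|W\|^2-\Gamma\Big].\tag{17}$$

It remains to bound $\Xi$. Let $m=\lceil d^{1/4}\rceil$, and let $\tilde\mu$ be the rounding of $\mu^\circ$. Given $(S,\Pi)$, draw $z^1,\dots,z^m$ independently from $\mathfrak p$. Define $W^j$ like $W$, using $z^j$ and $\tilde\mu$, and put $\hat W=\sum_jW^j$.

Compare the law of $(S,\tilde\mu,z^1,\dots,z^m)$ with the following reference law. The dataset has law $\mathbb P_0$. Independently, $\tilde\mu$ is uniform on $\mathcal G$, and the $z^j$ are independent draws from $\bigotimes_v\tilde\mu_v$. By the chain rule and convexity, the KL divergence from the reference law is at most

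$$nf(a)+\log|\mathcal G|+m\big(\mathbb E\Gamma+O(n/d)\big).$$

Under the reference law, the variable

$$\exp\Big(s\sum_ey\hat W(e)-dn\,\overline{\cosh(s\hat W)-1}\Big)$$

has mean one. Since $|\hat W|\le4m$ and $m^4=O(d)$,

$$dn\,\overline{\cosh(s\hat W)-1}\le\frac{a^2n}2\|\hat W\|^2+O(n).$$

Under the true law, $|\mathbb E_{\mathfrak p}W^1|\le\Delta+O(1/d)$. Conditional independence and (9) give

$$\mathbb E\|\hat W\|^2\le m\,\mathbb E\|W^1\|^2+O(m^2n^{-1/2})=m\,\mathbb E\|W^1\|^2+O(1).$$

Apply the entropy inequality and divide by $m$. Undoing the rounding costs $O(nd^{-1/2})$. We obtain

$$\Xi\le O(n\log d/m)+O(nd^{-1/2})=O(n\varepsilon).$$

Together with (17), this proves the lemma. ∎

*Proof of Theorem 2.* Put $Y=-\min_\mu F-\log Z_a$. Theorem 1 gives $\mathbb E_ae^Y\le e^{O(n\varepsilon)}$. Hence

$$\mathbb E_aY_+\le\log(1+\mathbb E_ae^Y)=O(n\varepsilon).$$

Lemma 5 gives $\mathbb E_aY\ge-O(n\varepsilon)$. The claim follows from $|Y|=2Y_+-Y$. ∎

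*Proof of Proposition 1.* Lemmas 1, 2 and 5 give

$$\mathbb EF_{(\rho)}(\mu^\circ;S)\le-nf(a)-(1-\rho)\frac{a^2n}2\,\mathbb E\overline{V_{\mu^\circ}}+O(n\varepsilon).$$

By (16) and $\log(1+x)\le x$, we have $\mathbb E\mathcal K(\mu^\circ)\le a^2n+O(\sqrt n)$. Since $V$ is Lipschitz in the embeddings, Pinsker's inequality yields

$$\mathbb E\overline{V_{\mu^\circ}}\ge\overline{V_\pi}-O(a+n^{-1/4}).$$

Now apply the entropy inequality to $\mathbb P_a$, $\mathbb P_0$ and $-\min_\mu F_{(\rho)}$. ∎

## Appendix D: Proof of Theorem 3

Couple $S\sim\mathbb P_a$ with $S'\sim\mathbb P_{a-h}$ as follows. Use the same classes and pairs, and generate the labels $y,y'$ of each sample from a common uniform variable. Given $\sigma$, the two labels differ with probability $h|X^*|/(2\sqrt d)$, and $y-y'$ has mean $hX^*/\sqrt d$.

We evaluate the same objective $F$, with parameter $a$, on both datasets. Since $J_\mu$ does not depend on the labels, Lemma 1 gives

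$$F(\mu;S')-F(\mu;S)=s\sum_e(y-y')X_\mu(e)+O(Nd^{-3/2}).$$

Conditionally on $\sigma$, apply Lemma 2 with $L=\sqrt d$ to the samples whose labels differ. This yields

$$\mathbb E\sup_\mu\Big|F(\mu;S')-F(\mu;S)-ahn\,\overline{X^*X_\mu}\Big|=O(n\varepsilon).\tag{18}$$

The bound is uniform in $\mu$, so it applies to $\hat\mu$ however $\hat\mu$ was chosen. Write $\hat X=X_{\hat\mu}$.

Compare $\hat\mu$ with $\mu^\circ$ in the penalized objective. Lemmas 3 and 5 give

$$\mathbb EF(\hat\mu;S)\le-nf(a)+\frac{ahn}2\big(q(a+h)-\mathbb E\|\hat X\|^2\big)+O\big(n(\varepsilon+\gamma)\big).\tag{19}$$

Inequality (6), applied to $\mathbb P_{a-h}$, gives

$$\mathbb EF(\hat\mu;S')\ge-nf(a-h)-O(n\varepsilon).\tag{20}$$

Subtract (19) from (20), use (18), and divide by $ahn/2$:

$$\mathbb E\|\hat X\|^2-2\,\mathbb E\overline{X^*\hat X}\le q(a+h)-\frac{2\,[f(a)-f(a-h)]}{ah}+O\Big(\frac{\varepsilon+\gamma}h\Big).$$

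By Lemma 3 and monotonicity of $q$,

$$f(a)-f(a-h)\ge h(a-h)\,q(a-h)-O(h/d).$$

Finally, $\mathcal E(a)=\mathbb E\|\hat X\|^2-2\,\mathbb E\overline{X^*\hat X}+q(a)$. Therefore

$$\mathcal E(a)\le q(a)+q(a+h)-2q(a-h)+O\Big(h+\frac{\varepsilon+\gamma}h\Big).$$

We have $q(a)\le q(a+h)$ and $q(a+h)-q(a-h)=\mathrm{mmse}(a-h)-\mathrm{mmse}(a+h)$, which proves (7). Integrating over $a$ with $\gamma=0$ and $h=\sqrt\varepsilon$ gives (8). ∎
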